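# Sharp Coherence Thresholds for Sparse Representations of Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the noiseless multiple measurement vector (MMV) problem over a real dictionary with unit-norm atoms and mutual incoherence $M$. Chen and Huo showed that a representation with $k$ nonzero rows can be computed efficiently if $k<(1+1/M)/2$. Let $k_j$ be the largest number of nonzero rows in a common subspace of dimension at most $j$. We prove that if
$$\max\Big\{k+k_1,\ \tfrac23(k+k_2),\ \tfrac{1+\sqrt5}{6}(k+k_3)\Big\}<1+1/M,$$
then the representation is the unique sparsest one, and a deterministic algorithm finds it in polynomial time. None of the three constants can be lowered.

For rows in general position and rank at least four, the condition reads $k<1/M$. This is about twice the classical threshold, and no condition on $M$ alone can allow more. With an additional assumption on the spark, the threshold for rows in general position is at least $\sqrt r\,(1+1/M)/2$ at each fixed rank $r$. The polynomial running times have very large degree.

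**Keywords:** Multiple measurement vector, mutual incoherence, spark, rank awareness, equiangular lines.

## I. Introduction

In an MMV problem, several signals are to be represented by one small set of atoms. The problem arises in neuromagnetic imaging and array processing; see [1], [2]. We are given a dictionary $A\in\mathbb R^{m\times n}$ with unit columns $a_1,\dots,a_n$, and measurements $B\in\mathbb R^{m\times L}$. Writing $\mathcal R(X)$ for the number of nonzero rows of $X$, we want to solve

$$\textbf{(P0):}\quad \min\ \mathcal R(X),\quad\text{subject to } AX=B .$$

Throughout, $B=AX$ holds exactly, $X\ne0$, $k=\mathcal R(X)$ and $r=\operatorname{rank}X$. The mutual incoherence $M=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is assumed positive. $Spark(A)$ is the least number of linearly dependent columns of $A$.

Chen and Huo [1, Theorem 2.4 and Corollary 2.6] proved that $X$ is the unique solution to **(P0)** if

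$$k<\frac{Spark(A)-1+\operatorname{rank}B}{2},\qquad\text{and hence if}\qquad k<\frac{1/M+\operatorname{rank}B}{2}. \tag{1.1}$$

They also proved [1, Theorem 3.3 and Corollary 4.6] that convex relaxation and orthogonal matching pursuit (OMP) find $X$ if

$$k<(1+1/M)/2. \tag{1.2}$$

This is the single-vector bound of [3], [4]. They left open whether the extra information in an MMV can raise it.

Davies and Eldar [5] showed that the first bound in (1.1) cannot be improved in terms of $k$, $r$ and the spark alone. They also showed that rank does not help mixed-norm minimization or OMP in the worst case. Methods that do use the rank are developed in [5]–[9].

For $r<k$, guarantees for such methods commonly assume that $X$ is in *general position* (also called row-nondegenerate), meaning that every $r$ nonzero rows are linearly independent. Under this assumption, Kim et al. [8] prove recovery when the restricted isometry constant satisfies $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$. Through $\delta_{k+1}\le kM$, this covers $k$ of order $r^{1/3}M^{-2/3}$. Stronger results hold for random coefficients [10]. To our knowledge, no published worst-case polynomial-time guarantee in terms of $M$ exceeds $(\frac12+o(1))/M$ at bounded rank.

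We replace the rank by finer information. Let $k_j$ be the largest number of nonzero rows of $X$, counted with repetition, that lie in one subspace of dimension at most $j$. Put

$$\beta_j=\frac{(j-1)\sqrt{j+2}+2}{j(j+1)},\qquad\text{so that}\qquad \beta_1=1,\quad\beta_2=\frac23,\quad\beta_3=\frac{1+\sqrt5}6,\quad\beta_4<\frac12 .$$

We consider two conditions.

**(C):** $\ \beta_j(k+k_j)<1+1/M$ for $j=1,2,3$.

**(G):** $\ X$ is in general position, $k<Spark(A)-1$, and $2\beta_rk<1+1/M$.

Our main result, Theorem 3.6, states that under (C) the matrix $X$ is the unique solution to **(P0)** and can be computed in polynomial time. The same holds under (G) for each fixed $r$.

Condition (C) requires no general position, and it contains both (1.2) and the second bound in (1.1). When $X$ is in general position, it takes the following form.

| Rank | Uniqueness in [1] | Efficient recovery in [1] | Uniqueness and polynomial-time recovery under (C) |
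|---|---|---|---|
| $1$ | $k<\frac12(1+\frac1M)$ | $k<\frac12(1+\frac1M)$ | $k<\frac12(1+\frac1M)$ |
| $2$ | $k<\frac12(2+\frac1M)$ | same | $k<\min\{\frac34(1+\frac1M),\frac1M\}$ |
| $3$ | $k<\frac12(3+\frac1M)$ | same | $k<\min\{\frac3{1+\sqrt5}(1+\frac1M),\frac1M\}$ |
| $r\ge4$ | $k<\frac12(r+\frac1M)$ | same | $k<\frac1M$ |

Every constant in the last column is optimal, even for uniqueness. Since $1/r\le\beta_r\le1/\sqrt r$, the last inequality in (G) allows all $k<\sqrt r\,(1+1/M)/2$.

The numbers $\beta_j$ come from the bound of Bukh and Cox [11] on nearly orthogonal vectors, and our uniqueness statement follows quickly from their bound. Most of our work goes into attaining the same threshold, with no loss, in polynomial time.

Section II treats uniqueness, and Section III gives the algorithm and the main result. Section IV proves sharpness. Sections V and VI contain a discussion and concluding remarks.

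## II. Minimizing the $\ell_0$ Norm

### A. Formulation

Let $x_i\in\mathbb R^L$ be the $i$th row of $X$, and let $S=\{i:x_i\ne0\}$. For an index set $T$, the matrix $A_T$ consists of the corresponding columns of $A$, and $X_T$ of the corresponding rows of $X$. An unmarked norm is Euclidean. Put

$$G=A^\top A,\qquad\theta=\frac M{1+M}.$$

Then $1/\theta=1+1/M$ and $M\le2\theta$. Moreover $G/(1+M)=I+\theta E$, where every entry of $E$ lies in $[-1,1]$.

For a matrix $D$ with rows $d_1,\dots,d_n$, define the symmetric convex set
$$Z(D)=\Big\{\sum_it_id_i:\ |t_i|\le1\Big\}.$$
Its support function is $v\mapsto\|Dv\|_1$. If $y_j$ is the $j$th row of $GD/(1+M)$, then

$$y_j-d_j\in\theta Z(D)\quad\text{for every }j. \tag{2.1}$$

### B. Uniqueness through higher sparks

*Definition 2.1 (Higher spark):* $Spark_j(A)$ is the least value of $\mathcal R(H)$ over matrices $H$ with $AH=0$ and $\operatorname{rank}H\ge j$. It is infinite if there is no such matrix.

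These are Wei's generalized Hamming weights [12] of the null space of $A$. They are nondecreasing in $j$. A $j$-dimensional space contains a nonzero vector that vanishes on any $j-1$ prescribed coordinates. Hence

$$Spark_j(A)\ge Spark(A)+j-1. \tag{2.2}$$

*Theorem 2.2:* If $k+k_j<Spark_j(A)$ for $1\le j\le r$, then $X$ is the unique solution to **(P0)**.

**Proof.** Suppose that $Y\neq X$ satisfies $AY=B$ and has row support $S'$ with $|S'|\le k$. Let $H=X-Y$ and $j=\operatorname{rank}H\ge1$. The rows $x_i$ with $i\in S\setminus S'$ are rows of $H$, so $|S\setminus S'|\le k_j$. Therefore
$$Spark_j(A)\le|S'|+|S\setminus S'|\le k+k_j .$$
This contradicts the hypothesis if $j\le r$. If $j>r$, it gives $Spark_r(A)\le2k=k+k_r$, which is also a contradiction. □

For $j\le r$, at least $r-j$ rows lie outside any subspace of dimension $j$, so $k_j\le k-r+j$. By (2.2) and $\operatorname{rank}B\le r$, Theorem 2.2 therefore contains [1, Theorem 2.4].

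### C. A norm adapted to the rows

*Definition 2.3:* The family $\mathcal N_\rho$ consists of the seminorms on $\mathbb R^L$ of the form
$$\nu(y)=\max_{u\in\mathbb R^\rho,\ \|u\|=1}\frac{|\langle Wy_C,u\rangle|}{p(u)} .$$
Here $y_C$ is the restriction of $y$ to a set $C$ of $\rho$ coordinates, $W\in\mathbb R^{\rho\times\rho}$, and $p$ is a polynomial of degree at most four that is positive on the unit sphere.

This family is closed under multiplication by positive constants.

The next proof uses Lewis's change of basis [13] and the polynomial estimate of [11], in the elementary form of Deręgowska and Lewandowska [14]. We include it because the algorithm needs a seminorm described by a bounded number of parameters.

*Lemma 2.4:* If $D\in\mathbb R^{n\times L}$ has rank at least $\rho\geq1$, then some $\nu\in\mathcal N_\rho$ satisfies
$$\nu\le1\ \text{ on }Z(D),\qquad\sum_i\nu(d_i)\ge1/\beta_\rho .$$

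**Proof.** Let $C$ index $\rho$ independent columns of $D$. Put $c_i=(d_i)_C$, and discard the indices with $c_i=0$. The function $W\mapsto\sum_i\|Wc_i\|$ is a norm, so it has a minimizer $W$ on the closed set $\{\det W=1\}$.

Put $\omega_i=\|Wc_i\|$ and $u_i=Wc_i/\omega_i$. Differentiating along $e^{tH}W$ gives $\sum_i\omega_iu_i^\top Hu_i=0$ for every symmetric $H$ of trace zero. After rescaling $W$, we thus have
$$\sum_i\omega_i=1,\qquad\sum_i\omega_iu_iu_i^\top=I/\rho .$$

Let $\phi=(\rho+2)^{-1/2}$ and
$$f(t)=\frac1{2\phi}\Big[t^2+\phi^2-\frac{(t^2-\phi^2)^2}{(1+\phi)^2}\Big].$$
For $|t|\le1$,
$$2\phi\,(f(t)-|t|)=(|t|-\phi)^2\Big[1-\frac{(|t|+\phi)^2}{(1+\phi)^2}\Big]\ge0 .$$
Define $p(u)=\sum_l\omega_lf(\langle u_l,u\rangle)$. On the unit sphere, $p(u)\ge\sum_l|\langle Wc_l,u\rangle|>0$. Hence the seminorm $\nu$ given by $C,W,p$ is at most $1$ on $Z(D)$.

Now let $t=\langle u_i,u_l\rangle$, where $i$ and $l$ are drawn independently from the distribution $\omega$. Then $\mathbb Et^2=1/\rho$. We also have
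$$\mathbb Et^4\ge\frac3{\rho(\rho+2)}=\frac{3\phi^2}\rho .$$
To see this, let $\Omega$ be the average of $u^{\otimes4}$ over the sphere. It satisfies $\langle u^{\otimes4},\Omega\rangle=3/(\rho(\rho+2))$ for every unit vector $u$, and the bound follows by expanding $\|\sum_i\omega_iu_i^{\otimes4}-\Omega\|^2\ge0$.

Consequently $\mathbb E(t^2-\phi^2)^2\ge\phi^2(1/\rho+\phi^2)$, and
$$\sum_i\omega_ip(u_i)=\mathbb Ef(t)\le\frac{(1/\rho+\phi^2)(1+2\phi)}{2\phi(1+\phi)^2}=\beta_\rho .$$
Finally, $\nu(d_i)\ge\omega_i/p(u_i)$, and Jensen's inequality gives $\sum_i\omega_i/p(u_i)\ge1/\beta_\rho$. □

### D. Mutual incoherence

*Corollary 2.5:* Under either (C) or (G), $X$ is the unique solution to **(P0)**, and $A_S$ has full column rank.

**Proof.** Let $AH=0$ and $\operatorname{rank}H\ge j$. By (2.1), every row of $H$ lies in $\theta Z(H)$. Lemma 2.4 gives $\theta\,\mathcal R(H)\ge1/\beta_j$, that is,

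$$Spark_j(A)\ge(1+1/M)/\beta_j. \tag{2.3}$$

This is the Bukh–Cox bound [11] in our notation.

Under (C), it verifies the hypothesis of Theorem 2.2 for $j\le3$. For $j\ge4$ we have $Spark_j(A)\ge Spark_4(A)>2/\theta>2k$.

Under (G), we have $k_j=j$ for $j<r$, and (2.2) verifies the hypothesis for these $j$. For $j=r$ we use (2.3).

In both cases $k<Spark(A)$, so $A_S$ has full column rank. □

*Remark 2.6:* The second bound in (1.1) implies (C). Indeed, it gives $a:=2k-r+1<1+1/M$, and $a\ge r+1$. For $j\le\min(r,3)$ we get $\beta_j(k+k_j)\le\beta_j(a+j-1)\le a$. Any term of (C) with $j>r$ is smaller than the term with $j=r$.

## III. A Polynomial-Time Pursuit

The algorithm enlarges a partial support by two operations. A *closure* involves no branching, and it continues until no remaining row is much larger than average in any direction. A *cut* thresholds the residual correlations in a seminorm from Definition 2.3. The correct seminorm is unknown, so cuts involve branching. We shall prove that a bounded number of cuts suffices.

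Running time means the number of arithmetic operations and comparisons. For rational data, the bit complexity is polynomial as well, because every step is computed afresh from $A$, $B$ and index sets.

### A. The algorithm

Fix an integer $\kappa\ge1$ and put $\Gamma=22\kappa$. For an index set $J$, define
$$Q_J(w)=8\kappa M\|w\|^2+\sum_{i\in J}\langle a_i,w\rangle^2 .$$
Let $V_T$ be the span of the columns of $A_T$ and $B$. We call $T$ *closed*, with respect to $J$, if

$$\langle a_j,w\rangle^2\le Q_J(w)\quad\text{for all }j\notin T,\ w\in V_T. \tag{3.1}$$

For each $j$, this is a test of positive semidefiniteness. The *closure* of $T$ is obtained by repeatedly adding the smallest violating index until the set is closed.

Let $R_T$ be the residual of $B$ after orthogonal projection onto the span of $A_T$. Define
$$y_j(T)=\frac{R_T^\top a_j}{1+M},\qquad\operatorname{cut}(T,\nu)=\{j:\ \nu(y_j(T))>1\}.$$

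*Lemma 3.1:* For fixed $\kappa$, one can compute in polynomial time a list $\mathcal L(T)$ of index sets that contains $\emptyset$ and every $\operatorname{cut}(T,\nu)$ with $\nu\in\mathcal N_\rho$ and $\rho\le\max(4,\kappa)$.

**Proof.** We use two standard facts [15, Chapters 2 and 13].

1. A first-order formula over the reals with integer coefficients is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials in its free variables.
2. Given $s$ real polynomials of bounded degree in a bounded number of variables, all their realizable sign vectors can be listed in time polynomial in $s$. For rational coefficients, the bit complexity is also polynomial.

Fix $\rho$ and one of the at most $L^\rho$ sets $C$. The inequality $\nu(y)>1$ says that some unit vector $u$ has $|\langle Wy_C,u\rangle|>p(u)$. By fact 1, this is decided by the signs of finitely many polynomials in $y_C$, $W$ and the coefficients of $p$. These polynomials depend only on $\rho$.

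Substitute $y=y_j(T)$ for $j=1,\dots,n$. We obtain $O(n)$ polynomials of bounded degree in the boundedly many parameters $(W,p)$. Their sign vector determines the cut, so fact 2 provides the list. □

**Closure and Cut Pursuit, CCP($\kappa$)**

1) Initialization: for every index set $J$ with $|J|\le16\kappa^2$, start a branch with $T=\emptyset$.

2) Perform $32\kappa\Gamma^2+4$ rounds of the following steps, branching over all choices:

   a) Replace $T$ by its closure with respect to $J$.

   b) Add to $T$ the union of $4\Gamma$ members of $\mathcal L(T)$, with repetition allowed.

   c) For the enlarged $T$, add one member of $\mathcal L(T)$.

3) For every final $T$ such that $A_T$ has full column rank and $R_T=0$, compute the solution of $AY=B$ supported in $T$. Return the sparsest solution found.

For fixed $\kappa$, the search tree has bounded depth and polynomial branching. Thus CCP($\kappa$) runs in polynomial time. Its correctness will follow once we show that some branch reaches $T=S$.

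In the next two subsections, we assume that $A_S$ has full column rank and that $kM\le\kappa$.

### B. Preparation on closures

*Lemma 3.2:* There is a set $J$, disjoint from $S$ and with $|J|\le16\kappa^2$, such that
$$\langle a_j,w\rangle^2\le Q_J(w)\quad\text{for all }j\notin S,\ w\in V_S .$$

**Proof.** Put $\lambda=8\kappa M$. The space $V_S$ is the span of $A_S$. Since $\|A_S^\top A_S-I\|_F^2\le\kappa^2$, the number $d$ of eigenvalues of $A_S^\top A_S$ below $1/2$ is at most $4\kappa^2$.

Let $U\subset V_S$ be spanned by the left singular vectors of $A_S$ whose squared singular values are at least $1/2$. It has codimension $d$ in $V_S$. For $j\notin S$, the projection of $a_j$ onto $U$ satisfies

$$\|P_Ua_j\|^2\le2\|A_S^\top a_j\|^2\le2kM^2\le\lambda/4. \tag{3.2}$$

If at most $4d$ indices lie outside $S$, let $J$ contain all of them. Otherwise, let $b_i$ be the projection of $a_i$ onto $V_S$. Among the sets of $4d$ indices outside $S$, choose $J$ to maximize the determinant of $\lambda I+\sum_{i\in J}b_ib_i^\top$ on $V_S$.

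The claim is immediate for $j\in J$. For $j\notin S\cup J$, put
$$F=\sum_{i\in J\cup\{j\}}b_ib_i^\top,\qquad\tau_i=b_i^\top(\lambda I+F)^{-1}b_i .$$
Deleting the $i$th term multiplies $\det(\lambda I+F)$ by $1-\tau_i$. By the choice of $J$, the number $\tau_j$ is therefore the smallest of the $4d+1$ numbers $\tau_i$.

In the semidefinite order, $F(\lambda I+F)^{-1}$ is bounded above by both $I$ and $F/\lambda$. We use the second bound on $U$ and the first on its orthogonal complement in $V_S$. By (3.2),
$$\sum_i\tau_i=\operatorname{tr}F(\lambda I+F)^{-1}\le d+\frac{4d+1}4 .$$
Hence $\tau_j\le1/2$. For $w\in V_S$, the Cauchy–Schwarz inequality now gives
$$\langle a_j,w\rangle^2\le\tau_j\,w^\top(\lambda I+F)w\le\tfrac12\big(Q_J(w)+\langle a_j,w\rangle^2\big),$$
which proves the claim. □

From now on, we follow the branch with this set $J$. If $T\subset S$, then $V_T\subset V_S$. By Lemma 3.2, the closure of $T$ is then still contained in $S$.

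*Lemma 3.3:* Let $T\subsetneq S$ be closed. Then

$$\|X_{S\setminus T}v\|_\infty\le\Gamma\theta\,\|X_{S\setminus T}v\|_1\quad\text{for every }v\in\mathbb R^L. \tag{3.3}$$

In particular, $|S\setminus T|\ge1/(\Gamma\theta)$.

**Proof.** Let $z$ equal $Xv$ outside $T$ and zero on $T$. Then $w=Az=Bv-A_TX_Tv$ lies in $V_T$. By (3.1),
$$\|w\|^2=\sum_lz_l\langle a_l,w\rangle\le\|z\|_1\sqrt{Q_J(w)}.$$
For $i\in J$ we have $z_i=0$, so $|\langle a_i,w\rangle|\le M\|z\|_1$. With $h=\kappa M\|z\|_1$, these two bounds give
$$Q_J(w)\le8h\sqrt{Q_J(w)}+16h^2,$$
and hence $\sqrt{Q_J(w)}\le10h$. For $j\notin T$, a second use of (3.1) yields
$$|z_j|\le|\langle a_j,w\rangle|+M\|z\|_1\le11\kappa M\|z\|_1\le\Gamma\theta\|z\|_1 .$$
This is (3.3). The last assertion follows by choosing $v$ with $z\ne0$. □

### C. Preparation on cuts

For $T\subset S$, let $D(T)$ be $X$ minus the least-squares solution supported in $T$. Then $R_T=AD(T)$, and $D(T)$ agrees with $X$ outside $T$. Write $Z_T=Z(D(T))$.

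We call a seminorm $\nu$ *admissible for $T$* if $\nu\le1$ on $\theta Z_T$. We also define the *surplus*
$$s_\rho(T)=\frac1{\beta_\rho\theta}-k-|S\setminus T| .$$

*Lemma 3.4:* Let $T\subset S$.

1) If $\nu$ is admissible for $T$, then
$$\{i\in S\setminus T:\nu(x_i)>2\}\subset\operatorname{cut}(T,\nu)\subset S\setminus T.$$

2) If $1\le\rho\le\operatorname{rank}X_{S\setminus T}$, then some $\nu\in\mathcal N_\rho$ is admissible for $T$ and satisfies
$$\sum_{i\in S\setminus T}(\nu(x_i)-2)\ge s_\rho(T).$$

**Proof.** Let $d_j$ be the rows of $D(T)$, and let $\nu$ be admissible. By (2.1), $\nu(y_j(T)-d_j)\le1$ for all $j$. There are three cases.

- For $j\notin S$, we have $d_j=0$, so $\nu(y_j(T))\le1$.
- For $j\in T$, we have $y_j(T)=0$, so $\nu(d_j)\le1$.
- For $j\in S\setminus T$, we have $d_j=x_j$, so $\nu(y_j(T))\ge\nu(x_j)-1$.

This proves 1).

For 2), apply Lemma 2.4 to $D(T)$ and divide the resulting seminorm by $\theta$. We obtain an admissible $\nu$ with $\sum_{i\in S}\nu(d_i)\ge1/(\beta_\rho\theta)$. The indices in $T$ contribute at most $|T|$. Since $|T|+2|S\setminus T|=k+|S\setminus T|$, the claim follows. □

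A positive surplus thus gives a nonempty cut made of correct indices. Near the threshold, however, this cut may be tiny, and too many rounds of branching would be needed. The next lemma removes this difficulty, however small the surplus is.

*Lemma 3.5:* Let $T\subsetneq S$ be closed, let $1\le\rho\le\min\{\max(4,\kappa),\operatorname{rank}X_{S\setminus T}\}$, and suppose that $s_\rho(T)>0$. Assume that
$$\text{(i)}\ \ \theta s_\rho(T)\ge\tfrac12\qquad\text{or}\qquad\text{(ii)}\ \ \theta|T|\le1-1/\Gamma .$$
Then some choice in steps 2)-b) and 2)-c) produces a set $T''\subset S$ such that

$$|T''\setminus T|\ge\frac1{32\Gamma^2\theta}\qquad\text{or}\qquad\operatorname{rank}X_{S\setminus T''}<\rho. \tag{3.4}$$

**Proof.** By (3.3), $x_i\in\Gamma\theta Z_T$ for all $i\in S\setminus T$. Therefore

$$\nu(x_i)\le\Gamma\quad\text{whenever }i\in S\setminus T\text{ and }\nu\text{ is admissible for }T. \tag{3.5}$$

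In case (i), the sum in Lemma 3.4-2) is at least $1/(2\theta)$, and each of its terms is at most $\Gamma$. At least $1/(2\Gamma\theta)$ terms are positive, so a single cut gives (3.4).

We treat case (ii) in three steps.

*Step 1: Greedy choice of cuts.* Choose $4\Gamma$ seminorms in $\mathcal N_\rho$, all admissible for $T$, one after another. Each is chosen so that its cut contains as many indices as possible that the previous cuts missed. Let $T'$ be the union of $T$ with these cuts, and put $g=|T'\setminus T|$. By Lemma 3.4, $T'\subset S$ and $g\ge1$.

No further admissible cut can add more indices than any of the $4\Gamma$ greedy choices did. Hence

$$|\operatorname{cut}(T,\nu)\setminus T'|\le\frac g{4\Gamma}\quad\text{for every }\nu\in\mathcal N_\rho\text{ admissible for }T. \tag{3.6}$$

If $T''=T'$ satisfies (3.4), we are done. We may thus assume that $g\theta<1/(32\Gamma^2)$ and $\operatorname{rank}X_{S\setminus T'}\ge\rho$.

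*Step 2: Comparison of $Z_T$ and $Z_{T'}$.* Fix $v\in\mathbb R^L$ and put $e=(D(T)-D(T'))v$. This vector is supported in $T'$. For $j\in T'$ we have $y_j(T')=0$, and so
$$e_j+\theta(Ee)_j=\langle y_j(T),v\rangle .$$
The right side is zero for $j\in T$. For $j\in T'\setminus T$, its absolute value is at most $(\Gamma+1)\theta\|D(T)v\|_1$, by (2.1) and (3.3). Summing over $j\in T'$ gives
$$(1-\theta|T'|)\,\|e\|_1\le2\Gamma g\theta\,\|D(T)v\|_1 .$$
By (ii), $1-\theta|T'|\ge1/\Gamma-g\theta\ge1/(2\Gamma)$.

Put $\eta=8\Gamma^2g\theta$, so that $0<\eta<1$. We have shown that $\|e\|_1\le(\eta/2)\|D(T)v\|_1$. It follows that $\|D(T)v\|_1\le(1+\eta)\|D(T')v\|_1$ for every $v$, that is,

$$Z_T\subset(1+\eta)Z_{T'}. \tag{3.7}$$

*Step 3: One large cut.* Lemma 3.4-2) provides $\nu'\in\mathcal N_\rho$, admissible for $T'$, with

$$\sum_{i\in S\setminus T'}(\nu'(x_i)-2)\ge s_\rho(T')=s_\rho(T)+g>g. \tag{3.8}$$

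By (3.7), the seminorm $\nu'/(1+\eta)$ is admissible for $T$. By Lemma 3.4-1) and (3.6), at most $g/(4\Gamma)$ indices in $S\setminus T'$ satisfy $\nu'(x_i)>2+2\eta$. By (3.5), each of them has $\nu'(x_i)\le2\Gamma$. Together they contribute at most $g/2$ to (3.8).

Every other term of (3.8) is at most $2\eta$. The number of positive terms is therefore at least
$$\frac{g/2}{2\eta}=\frac1{32\Gamma^2\theta}.$$
By Lemma 3.4-1), the set $T''=T'\cup\operatorname{cut}(T',\nu')$ lies in $S$ and contains all these indices. □

### D. Main result

*Theorem 3.6:* Let $A$ be a real dictionary with unit columns and mutual incoherence $M>0$, and let $B=AX$ with $X\neq0$.

1) If (C) holds, then $X$ is the unique solution to **(P0)**, and CCP(1) returns $X$. The running time is polynomial in $m,n,L$, with degree independent of $k$, $r$ and $M$.

2) If (G) holds, then $X$ is the unique solution to **(P0)**. For each fixed $r$, it can be computed from $A$ and $B$ in deterministic polynomial time.

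**Proof.** Uniqueness and the full column rank of $A_S$ are given by Corollary 2.5. It suffices to exhibit a branch that reaches $T=S$. Such a branch can remain at $S$, because its closure adds nothing and $\emptyset\in\mathcal L(S)$. We use the set $J$ of Lemma 3.2 and the choices of Lemma 3.5, so $T\subset S$ throughout.

*Part 1.* Since $k_1\ge1$, condition (C) gives $kM<1$ and $k\theta<1$. Hence $\kappa=1$ is allowed.

Let $T\subsetneq S$ be the closed set in some round, and put $\rho=\min\{4,\operatorname{rank}X_{S\setminus T}\}$. If $\rho\le3$, then $|S\setminus T|\le k_\rho$, and (C) gives $s_\rho(T)>0$. If $\rho=4$, then $s_4(T)>2/\theta-2k>0$. Moreover, Lemma 3.3 gives
$$\theta|T|=\theta k-\theta|S\setminus T|<1-1/\Gamma .$$
Thus Lemma 3.5 applies in case (ii).

Because $k<1/\theta$, the first alternative in (3.4) occurs fewer than $32\Gamma^2$ times. The second lowers $\rho$, so it occurs at most four times. The branch therefore reaches $S$ within the prescribed number of rounds.

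*Part 2.* The rank $r=\operatorname{rank}B$ is known, and we take $\kappa=r$. From (G) and $\beta_r\ge1/r$, we get $k\theta<r/2$ and hence $kM<r$.

If $1/\theta<r\Gamma$, then $k<11r^3$, and exhaustive search takes polynomial time. Otherwise we run CCP($r$). By Lemma 3.3, every closed $T\subsetneq S$ has $|S\setminus T|\ge r$. General position then gives $\operatorname{rank}X_{S\setminus T}=r$. Furthermore,
$$s_r(T)=\frac1{\beta_r\theta}-2k+|T|>|T| .$$
Lemma 3.5 applies with $\rho=r$, in case (i) if $\theta|T|\ge1/2$ and in case (ii) otherwise.

The first alternative in (3.4) occurs fewer than $32r\Gamma^2$ times. If the second occurs, the next closure must be $S$. Again the branch reaches $S$ in time. □

The numbers $k_1,k_2,k_3$ of a given matrix can be computed by examining the spans of at most three rows. Hence (C) can be checked on the output in polynomial time. When it holds, it certifies that the output solves **(P0)**.

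## IV. Sharpness

We show that uniqueness itself can fail at the thresholds above. The Gram matrices in the proof are those of Bukh and Cox [11].

*Theorem 4.1:* Let $\rho\in\{1,2,3,7,23\}$ and $\rho\le\ell\le k$. Suppose that $N=\rho(\rho+1)/2$ divides $k+\ell$. For every $\varepsilon>0$, there are a dictionary $A$ and a matrix $X$ with $\mathcal R(X)=k$ such that:

1) $|1+1/M-\beta_\rho(k+\ell)|<\varepsilon$ and $Spark(A)=k+\ell-\rho+1$;

2) $k_j=j$ for $j<\rho$, and $k_j=\min\{k,\ell+j-\rho\}$ for $j\ge\rho$;

3) $X$ is not the unique solution to **(P0)** for $B=AX$.

**Proof.** Put $\phi=(\rho+2)^{-1/2}$. For the listed values of $\rho$, there are $N$ unit vectors in $\mathbb R^\rho$ with pairwise inner products $\pm\phi$ [16]. Their Gram matrix $K$ has rank at most $\rho$ and trace $N$, and
$$\|K\|_F^2=N+N(N-1)\phi^2=N^2/\rho .$$
Hence its nonzero spectrum consists of $N/\rho$ with multiplicity $\rho$.

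The matrix $F_0=(K-(1-\phi)I)/\phi$ has entries $\pm1$ and unit diagonal. Its largest eigenvalue is $1+(N/\rho-1)/\phi=N\beta_\rho$, with multiplicity $\rho$.

Put $n=k+\ell$, and let $F$ be the Kronecker product of $F_0$ with the all-ones matrix of order $n/N$. Define $M_0>0$ by $1+1/M_0=\beta_\rho n$. Then
$$G_0=(1+M_0)I-M_0F$$
is positive semidefinite, with unit diagonal, off-diagonal entries $\pm M_0$, and nullity $\rho$. It is the Gram matrix of $n$ unit vectors in $\mathbb R^{n-\rho}$. A small generic perturbation of these vectors on the sphere makes every $n-\rho$ of them independent. This gives a dictionary $A$ satisfying 1).

Let the columns of $H\in\mathbb R^{n\times\rho}$ be a basis of the null space of $A$. Every $\rho$ rows of $H$ are independent. Otherwise some nonzero null vector would have at most $n-\rho$ nonzero entries.

Partition the indices into sets $I_0,I_1,I_2$ of sizes $k-\ell,\ell,\ell$. Let $H'$ equal $H$ on the rows in $I_1$ and zero elsewhere. Let $X=[H',P]$, where the columns of $P$ are the coordinate vectors indexed by $I_0$. Any $a$ rows of $X$ from $I_1$, together with any $b$ rows from $I_0$, have rank $\min(a,\rho)+b$. This proves 2).

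Finally, $Y=X-[H,0]$ differs from $X$, satisfies $AY=AX$, and vanishes on $I_1$. Thus $\mathcal R(Y)\le k$, which proves 3). □

Take $\ell=k$ large, so that $X$ is in general position with rank $\rho$. For $\rho\le3$, the $\rho$th term of (C) is arbitrarily close to $1+1/M$, while the other two terms are smaller. So no single constant in (C) can be lowered. Since $Spark(A)>k+1$, the same examples show that $\beta_r$ is optimal in (G) for $r\in\{1,2,3,7,23\}$.

*Remark 4.2:* No rank allows (C) to be extended to $k=1/M$. Take as atoms the $k+1$ vertices of a regular simplex centered at the origin, so that $M=1/k$ and $A\mathbf 1=0$. For every $X$ with $k$ nonzero rows and every $i\in S$, the matrix $X-\mathbf 1x_i^\top$ is a different representation with at most $k$ nonzero rows.

## V. Discussion

### A. The choice of the inner norm

Chen and Huo [1, Section VI-A] ask whether knowledge about $X$ can favor one inner norm in their convex relaxation. Lemma 3.4 answers the analogous question for greedy selection. Under (C), for each $T\subsetneq S$, some seminorm adapted to $D(T)$ makes the largest residual correlation occur at a correct atom. We do not claim that a convex relaxation attains (C).

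### B. Related ideas

Herzet et al. [17] proved single-vector recovery under $M<1/(2k-g-1)$ when $g$ correct atoms are supplied. The first inequality in (C) has this form with $g=k-k_1$, although no atoms are supplied here.

The space $V_T$ is the augmented signal subspace of [6], [7]. Lemma 3.2 adapts the determinant exchange argument of optimal design [18]. Separate treatment of a few outlying eigenvalues also appears in work on sparse regression [19].

For a fixed dictionary, almost every coefficient matrix with $k<Spark(A)-1$ nonzero rows is the unique sparsest representation; see the discussion in [5]. That statement has an exceptional set that depends on $A$, and it provides no efficient algorithm.

### C. Limitations

The degree of our running time is far too large for practical use, and we report no simulations. A practical algorithm attaining (C) remains to be found. Noise is not treated, and a stable version would need a quantitative substitute for the numbers $k_j$.

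We do not claim polynomial time under the hypothesis of Theorem 2.2 alone. We also do not determine the optimal constant in (G) for $r\notin\{1,2,3,7,23\}$.

## VI. Conclusion

For noiseless real MMV problems, the numbers of rows that share a line, a plane, or a three-dimensional space give the condition (C), whose three constants are optimal. Under this condition, the sparsest representation is unique and computable in polynomial time. For rows in general position, rank four already raises the threshold from $(1+1/M)/2$ to its largest possible value, $1/M$.
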